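# Multidimensional Bisection: A Short Proof that the Localisations Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wood and Baritompa showed that, for multidimensional bisection with block-sequential reduction, the accumulation points of the evaluation points and the intersection of the localisations both coincide with the set of global minimisers. The setting is a Lipschitz function and a standard domain which contains every minimiser over the initial localisation. We give a short, self-contained proof covering all four forms of the algorithm. It uses no branch and bound theory, and needs only infinitely many of the iterations to be block-sequential.

**Key words.** Bisection, global optimisation, Lipschitz function, localisation, block-sequential reduction, convergence.

**Mathematics Subject Classifications.** 90C26, 65K05.

## 1. Introduction

Wood's multidimensional bisection (MB) [9, 10] encloses the global minima of a Lipschitz function in a shrinking union of simplexes. It extends the method of Piyavskii [5] and Shubert [7] to several variables. The projection of the union onto the domain is called the localisation. Basso [2] observed that evaluating only at the deepest point need not make the localisations converge to the solution set. For one variable he repaired this by evaluating in every connected component. Zhang, Wood and Baritompa ([11], Theorem 5.2) extended his result to all dimensions and to the accelerated forms of MB.

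This paper gives a simpler proof of their theorem. A single lemma shows that the graph is eventually no more than $\epsilon$ above any apex chosen for evaluation. Late evaluations are therefore nearly optimal, and they cut only nearby simplexes. The theorem follows directly from these two facts.

In §2 we describe the algorithm, and in §3 we compare the argument with earlier work. The proof is in §4. Two elementary checks on the geometry of the algorithm are made in Appendix 1, so that no result from the literature is needed.

## 2. A Review of the Algorithm

Let $f:R^n\to R$ have Lipschitz constant $M>0$. For $p=(x,y)\in R^{n+1}$ we call $y$ the *level* of $p$, $\pi(p)=x$ its *projection*, and

$$g(p)=f(x)-y$$

its *gap*. Put $\mathcal O=\{(x,y):y\ge M\|x\|\}$. The Lipschitz condition gives

$$g(p')\le g(p)\ \text{ if } p'-p\in\mathcal O,\qquad g(p')<g(p)\ \text{ if } p'-p\in\operatorname{int}\mathcal O. \tag{1}$$

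### 2.1. AN INFORMAL REVIEW

The algorithm holds finitely many simplexes, each with its apex at the bottom and a horizontal top. It evaluates $f$ at the projections of some of the apexes. Each evaluation reveals an open cone lying under the graph, and cutting this cone out of a simplex leaves at most $n+1$ smaller simplexes. Everything above the best value found is then discarded.

There are two optional accelerations. *Complete* reduction applies each evaluation to all the simplexes. *Spherical* reduction makes a deeper cut when this is safe. Their combinations give the four forms of MB, and one form is fixed for the whole run.

### 2.2. A FORMAL REVIEW

Take unit vectors $u_1,\dots,u_{n+1}$ in $R^n$ with $\sum_i u_i=0$ and $u_i\cdot u_j=-1/n$ for $i\ne j$. The vectors $e_i=(u_i,M)$ form a basis of $R^{n+1}$, and their non-negative combinations form a cone $\nabla\subseteq\mathcal O$.

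DEFINITION 2.1.

1. The *simplex* with *apex* $p$ and top at level $t$ is the part of $p+\nabla$ at level at most $t$. It may be a single point. Empty simplexes are always discarded.
2. A *system* is a finite collection of simplexes.
3. A *standard domain* is a set $K=\{c+r\sum_i t_iu_i:0\le t_i\le1\}$, with $c\in R^n$ and $r\ge0$.

Fix a standard domain $K$, and write $\alpha=\min f(K)$ and $E=\{x\in K:f(x)=\alpha\}$.

THE INITIAL SYSTEM

The system $\mathcal S_0$ consists of one simplex $T_0$, which contains $E\times\{\alpha\}$ (see Appendix 1). Its top is at level $\alpha_0$, the least of $n+1$ initial evaluations in $K$. Put $L_0=\pi(T_0)$. The standing assumption of [11] is in force throughout.

ASSUMPTION 2.1. *The minimisers of $f$ over $L_0$ lie in $K$. That is, $f>\alpha$ on $L_0\setminus K$.*

SIMPLEX REDUCTION

To *reduce* a simplex $T$ by an evaluation at $z$ is to remove $q-\operatorname{int}\nabla$ from $T$, where $q=(z,F)$. Ordinarily $F=f(z)$. Spherical reduction uses a value $F\ge f(z)$, depending on $T$, for which the points removed from $T$ still lie in $(z,f(z))-\operatorname{int}\mathcal O$ (see Appendix 1).

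Let $p$ be the apex of $T$, and write $q-p=\sum_i s_ie_i$. A point $p+\sum_i c_ie_i$ of $T$ survives exactly when $c_i\ge s_i$ for some $i$. If some $s_i\le0$, then $T$ is left as it is. Otherwise $T$ is *split*: it is replaced by its *children*, the simplexes with apexes $p+s_ie_i$ and the same top level. Reduction thus has the following properties.

**(R1)** It removes every point of $T$ in $(z,f(z))-\operatorname{int}\nabla$, and no point outside $(z,f(z))-\operatorname{int}\mathcal O$.

**(R2)** A split removes the apex of $T$ and leaves at most $n+1$ children, all inside $T$.

**(R3)** If $z=\pi(p)$ and $g(p)>0$, then $T$ is split, and the apex of each child is at least $g(p)/(n+1)$ higher than $p$.

For (R3), note that $q-p=(0,d)$ with $d\ge g(p)$, so every $s_i$ equals $d/(M(n+1))$.

THE ITERATION

ALGORITHM 2.1. Iteration $k$, for $k=0,1,\dots$, turns $\mathcal S_k$ into $\mathcal S_{k+1}$ as follows.

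1. *Selection*: Select one or more simplexes of $\mathcal S_k$, and evaluate $f$ at the projections of their apexes.
2. *Reduction*: If reduction is complete, take the evaluations in turn and reduce every current simplex by each. If it is incomplete, reduce each selected simplex by its own evaluation only.
3. *Elimination*: Truncate all simplexes at level $\alpha_{k+1}$, the least value found so far.

A truncated simplex keeps its apex unless it vanishes, and we regard it as the same simplex. The "lower reduction" of [11] performs some of the truncation during Step 2, which makes no difference to the proof.

The *localisation* $L_k$ is the union of the projections of the simplexes of $\mathcal S_k$. Let $\beta_k$ be the lowest level of an apex in $\mathcal S_k$. The sets $L_k$ and the numbers $\alpha_k$ are non-increasing, and $\beta_k$ is non-decreasing.

No point of $E\times\{\alpha\}$ is ever lost. Such a point has gap zero, while by (R1) and (1) reduction removes only points of positive gap. Elimination spares it because $f\ge\alpha$ on $L_0$. Hence, for every $k$,

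$$E\subseteq L_k\qquad\text{and}\qquad\beta_k\le\alpha\le\alpha_k. \tag{2}$$

DEFINITION 2.2. Iteration $k$ is *block-sequential* if, for each connected component of $L_k$, it selects a simplex of lowest apex among those projecting into that component.

## 3. Context

The proof in [11] first places MB in a version of the branch and bound framework of Horst and Tuy [4]. It draws on their convergence theorem, and on results of [9], for the convergence of the bounds and for two of the three inclusions. The last inclusion is divided into two cases, according to how a point persists in the system, and the second case is divided again by the type of reduction.

Here Lemma 4.1 replaces the framework and the imported convergence results. It is the only place where complete and incomplete reduction are treated separately. One argument, using a small sphere, then replaces the cases.

Several ingredients are borrowed. The coordinates $s_i$ are essentially Baritompa's dual coordinates [1], as described in ([11], §3). In these coordinates a split is the polyblock cut of Tuy [8]. The separation argument in the first half of Lemma 4.1 is standard, both for the Piyavskii–Shubert method ([3], §3.1) and for polyblocks ([6], Theorem 1). The count of generations in the second half is related to Wood's variation estimate [9, 10] and to the count of tree nodes in ([6], §4.2). The proof in [11] already uses the ideas that distant evaluations eventually stop affecting a small simplex, and that an isolated simplex must be evaluated. The saving here comes from bounding the gaps of all selected apexes first, which makes these effects uniform over the system.

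## 4. Convergence

Let the algorithm run without a stopping rule. Put $L_\infty=\bigcap_kL_k$, and let $A$ be the set of subsequential limits of the sequence of all evaluation points, repetitions included. Define

$$\delta_k=\max\bigl(\{0\}\cup\{g(p):p\text{ is the apex of a simplex selected in iteration }k\}\bigr).$$

LEMMA 4.1. *In each of the four forms of MB, and for any selection of simplexes, $\delta_k\to0$.*

*Proof.* Fix $\epsilon>0$, and call a simplex *bad* if its apex has gap at least $\epsilon$. We show that only finitely many iterations select a bad simplex.

Suppose that reduction is complete. If a bad simplex with apex $p$ is selected, then by (R1) the set $p+(0,\epsilon)-\operatorname{int}\nabla$ is removed from the whole system. This set contains a ball about $p$ whose radius $\sigma>0$ does not depend on $p$. The apexes of bad simplexes selected in different iterations are therefore at least $\sigma$ apart. They lie in the bounded set $T_0$, so there are finitely many such iterations.

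Suppose that reduction is incomplete. By (1), every ancestor of a bad simplex is bad. Each ancestor was split by its own evaluation, so by (R3) the apex rose by at least $\epsilon/(n+1)$ in each generation. A bad simplex is thus at most $(n+1)(\alpha_0-\beta_0)/\epsilon$ generations from $T_0$. By (R2) only finitely many bad simplexes are ever formed, and by (R3) each is selected at most once. ∎

THEOREM 4.1. *Let $f$ have Lipschitz constant $M$, let $K$ be a standard domain, and let Assumption 2.1 hold. In each of the four forms of MB, if infinitely many iterations are block-sequential, then*

$$A=E=L_\infty.$$

*Proof.* A block-sequential iteration $k$ selects an apex at level $\beta_k$, so $\alpha_{k+1}\le\beta_k+\delta_k\le\beta_{k+1}+\delta_k$. Since $\alpha_k-\beta_k$ is non-increasing, the lemma gives

$$\eta_k:=\alpha_k-\beta_k+\delta_k\to0.$$

Every point $z$ evaluated in any iteration $k$ satisfies

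$$\alpha\le f(z)\le\alpha_k+\delta_k=\beta_k+\eta_k\le\alpha+\eta_k. \tag{3}$$

Hence $f=\alpha$ on $A$. As $A\subseteq L_0$, Assumption 2.1 gives $A\subseteq E$, and (2) gives $E\subseteq L_\infty$. It remains to show that $L_\infty\subseteq A$.

Suppose that an evaluation at $z$ in iteration $k$ splits a simplex $T$ with apex $(x',y')$. The apex is removed, so (R1) and (3) give

$$M\|x'-z\|<f(z)-y'\le f(z)-\beta_k\le\eta_k.$$

Also, every simplex present during iteration $k$ has height at most $\eta_k$, so its projection lies within $\eta_k/M$ of the projection of its apex. Thus

$$\text{every point of }\pi(T)\text{ is within }2\eta_k/M\text{ of }z. \tag{4}$$

Now let $x\notin A$. For some $\rho>0$, all but finitely many evaluations are made more than $2\rho$ from $x$. Let $B$ be the closed ball of radius $\rho$ about $x$. By (4) there is an $m$ such that, from iteration $m$ onwards, no evaluation is made in $B$ and no simplex whose projection meets $B$ is split.

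Children lie inside their parents, so from then on every simplex whose projection meets $B$ has one of the apexes of $\mathcal S_m$. Let $X$ be the finite set of projections of those apexes. For $k\ge m$, every point of $L_k\cap B$ is within $\eta_k/M$ of $X$.

Choose a sphere $\Sigma\subseteq B$, with centre $x$ and positive radius, which misses $X$. Then $\Sigma$ misses $L_k$ for all large $k$. Take such a $k\ge m$ for which iteration $k$ is block-sequential. If $x$ belonged to $L_k$, its component would lie inside $\Sigma$, and iteration $k$ would make an evaluation in $B$. This is impossible, so $x\notin L_\infty$. ∎

REMARKS. (i) Theorem 5.2 of [11] is the case in which every iteration is block-sequential. The weaker hypothesis justifies the suggestion made there of running such an iteration only from time to time. Since the $L_k$ are nested compact sets, they converge to $E$ in the Hausdorff metric.

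(ii) As in the proof in [11], $A$ is formed from all evaluation points. The best points to date would not suffice. For $f(x)=-|x|$, $M=1$ and $K=[-1,1]$, the initial best point is never improved, although $E=\{-1,1\}$.

(iii) Assumption 2.1 must be read as placing *every* minimiser over $L_0$ in $K$. For constant $f$, $n=2$ and $r>0$, the set $L_\infty=L_0$ is a triangle while $E=K$ is a hexagon. If we assume only that $f\ge\alpha$ on $L_0$, the proof still gives $E\subseteq L_\infty\subseteq A$ and $f=\alpha$ on $A$. The inclusion $A\subseteq L_\infty$ holds because the $L_k$ are closed and nested. In that case, therefore, $A=L_\infty$ and $L_\infty\cap K=E$.

## Appendix 1: Algorithm Details

We check that the initial simplex and the spherical reduction of [11] have the properties stated in §2.

THE INITIAL SIMPLEX

Put $\ell_i(x,y)=y+Mn\,u_i\cdot x$. Then $\ell_i(e_j)=0$ for $j\ne i$ and $\ell_i(e_i)>0$, so $\nabla$ is the set on which all the $\ell_i$ are non-negative. The initial evaluations are made at the points $v_i=c-ru_i=c+r\sum_{j\ne i}u_j$ of $K$. With $\alpha_0=\min_if(v_i)\ge\alpha$, the initial simplex of ([11], Definition A.1) is

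$$T_0=\{(x,y):y\le\alpha_0,\ \ \ell_i(x,y)\ge\ell_i(v_i,f(v_i))\text{ for all }i\}.$$

Let $x=c+r\sum_jt_ju_j\in K$. Then $x-v_i=-\sum_{j\ne i}\lambda_ju_j$, where $\lambda_j=r(1+t_i-t_j)\ge0$. Consequently

$$f(v_i)-f(x)\le M\|x-v_i\|\le M\sum_{j\ne i}\lambda_j=Mn\,u_i\cdot(x-v_i).$$

This says that $\ell_i(x,f(x))\ge\ell_i(v_i,f(v_i))$. Taking $x\in E$ gives $E\times\{\alpha\}\subseteq T_0$.

SPHERICAL REDUCTION

Let $T$ have its top at level $t$, and let the evaluation be at $z$. If $f(z)\le t$ there is no acceleration, and $F=f(z)$. Otherwise put $b=f(z)-t>0$ and $\Delta=\operatorname{co}\{u_1,\dots,u_{n+1}\}$.

Identify the hyperplane at level $t$ with $R^n$ by $(x,t)\mapsto M(x-z)$. The section of $(z,f(z))-\mathcal O$ is then the closed ball $S$ of radius $b$ about the origin. For $a>0$, the section of $(z,t+a)-\nabla$ is $D=-a\Delta$.

Let $h\ge0$ be least such that $h\Delta$ contains the top of $T$. Thus $h\Delta$ is the top itself when $z$ is the projection of the apex, and otherwise it is the "dummy" top of ([11], §3). Spherical reduction takes $F=t+a$, with $a$ chosen as follows.

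1. If $b<h$, then $a$ is the largest number for which $h\Delta\cap D\subseteq S$.
2. If $b=h$, then $a=nh$.
3. If $b>h$, then $T$ is deleted. Since $h\Delta\subseteq-nh\Delta$, this is the effect of any $a>\max\{b,nh\}$.

In each case $a\ge b$, in the first because $-b\Delta\subseteq S$. Hence $F\ge f(z)$.

We claim that $h\Delta\cap\operatorname{int}D\subseteq\operatorname{int}S$. This is clear if $b>h$. If $b\le h$, then $h\Delta\cap D\subseteq S$. A point of $h\Delta\cap\operatorname{int}D$ on the boundary of $S$ would be an extreme point of $h\Delta\cap D$. Being interior to $D$, it would be a vertex $hu_i$ of $h\Delta$, which forces $b=h$ and $D=-nh\Delta$. But $hu_i=-h\sum_{j\ne i}u_j$ lies on a facet of $-nh\Delta$. This contradiction proves the claim.

Finally, let $p$ be a point removed from $T$, so that $q-p\in\operatorname{int}\nabla$ with $q=(z,F)$. The segment from $p$ to $q$ meets level $t$ at a point $p'\ne q$. This point lies in $p+\nabla$, hence in the top of $T$, and it also lies in $\operatorname{int}D$. By the claim, $p'\in(z,f(z))-\operatorname{int}\mathcal O$. Since $p\in p'-\mathcal O$, we conclude that $p\in(z,f(z))-\operatorname{int}\mathcal O$, as required.
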